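# The Exact Worst-Case Efficiency of the Quintile Portfolio in Large Gaussian Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The quintile portfolio buys the 20% of assets with the highest sample means and sells the lowest 20%, with equal weights. It is known to solve a robust optimization problem, but this does not say how much more a better method could earn out of sample. We answer that question for Gaussian markets with a common market return, equal residual variances, and $N\to\infty$ assets whose expected returns span at most $D$ standard errors. The competitor is the best rule that treats the assets symmetrically, and it may know the unordered list of true means. We obtain the exact worst-case ratio of Sharpe ratios in closed form, for every $D$ and every long-short cutoff from 15.9% to 50%. For the quintile it is 0.82 at $D=0.5$ and 0.64 at $D=1$. The cutoff 20% is the minimax choice at $D\approx0.75$. We also find the sharp ratio of assets to observations above which the quintile beats the dollar-neutral sample Markowitz portfolio for every such mean vector. After hedging, the guarantees extend to $o(N)$ unknown unpriced factors, provided the means are randomly assigned and their dispersion does not vanish. With the best cutoff for each mean vector, the worst-case ratio is asymptotic to $1/D$ for large $D$.**

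***Index Terms*—Quintile portfolio, out-of-sample Sharpe ratio, estimation error, minimax efficiency, compound decision, factor model.**

## I. Introduction

Since Markowitz [2], the reference method for allocating wealth among $N$ assets has been to solve

$$\underset{\mathbf w\in\mathcal W}{\text{minimize}}\quad \mathbf w^T\boldsymbol\Sigma\mathbf w-\lambda\boldsymbol\mu^T\mathbf w. \tag{1}$$

In practice the mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$ are estimated from $T$ observations. The resulting loss is large [3], and optimized portfolios often fail to beat simple ones [4]. Part of the loss cannot be avoided [5].

Practitioners therefore often sort the assets and hold the extreme quintiles with equal weights. Zhou and Palomar [1] showed that such portfolios maximize the worst-case return over an $\ell_1$ ball around the estimated mean. This parallels the derivation of the $1/N$ portfolio from high ambiguity [6]. However, every cutoff arises from some radius, and the result makes no statement about out-of-sample performance. It leaves open how much the quintile portfolio loses, why the cutoff should be near 20%, and when the portfolio beats (1).

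Earlier work answers parts of these questions. If the true means are normally distributed across assets, linear weights are optimal, and a classical grouping calculation gives the efficiency of a sort and the best cutoff, 27% [9], [10]. Choosing the highest observations is optimal among impartial rules that select a given number of items [11], but this does not compare equal weights with other weights. Population optimality conditions for other heuristics are collected in [7], and inference for sorts is developed in [8]. We know of no sharp efficiency bound for sorts that allows both an arbitrary cross-section of means and arbitrary competing weights.

In this paper, we prove such a bound, in the spirit of the Hodges–Lehmann bound for rank tests [12]. Consider a large Gaussian market with a common market return and equal residual variances, in which the means span at most $D$ standard errors. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let each leg hold a fraction $p=\Phi(-z)$ of the assets, where $0\le z\le1$. Relative to the best symmetric rule, the worst-case efficiency of the long-short sort is exactly

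$$e_{\rm LS}(p,D)=\frac{\Phi(z+D)-\Phi(z-D)}{\sqrt{2p\,(e^{D^2}-1)}}. \tag{2}$$

Our competitor is the permutation-invariant oracle of compound decision theory. The known comparisons of this oracle with coordinatewise rules have additive errors [13]–[15], which exceed the entire signal in our least favorable case. We adapt the coupling idea of [13], [14] to obtain a multiplicative comparison.

The paper is organized as follows. Section II defines the market and the competitor. Section III proves (2) and its long-only analogue, and finds the minimax cutoff for $D\le0.9$. Section IV gives the comparison with Markowitz's portfolio. Section V treats unknown factors and tuned cutoffs. Section VI evaluates the formulas, and Section VII concludes.

## II. Quantile Portfolios and Their Best Competitor

The returns are

$$\mathbf r_t=\boldsymbol\mu+g_t\mathbf 1+\sigma\boldsymbol\varepsilon_t,\qquad t=1,\dots,T, \tag{3}$$

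where the $g_t$ are i.i.d. centered Gaussian variables and the $\boldsymbol\varepsilon_t\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent of them and of each other. Let $\bar\mu$ be the average entry of $\boldsymbol\mu$, and put

$$\boldsymbol\theta=\sqrt T(\boldsymbol\mu-\bar\mu\mathbf 1)/\sigma,\qquad v=\|\boldsymbol\theta\|^2/N .$$

*Assumption 1:* $\boldsymbol\theta$ belongs to the set $\Theta_N(D)$ of nonzero vectors with $\mathbf 1^T\boldsymbol\theta=0$ and $\max_i\theta_i-\min_i\theta_i\le D$.

For example, one year of data, 25% residual volatility, and annual expected returns spanning 20 percentage points give $D=0.8$. Assumption 1 implies $|\theta_i|\le D$ and $v\le D^2/4$.

A *rule* maps the data to a vector $\mathbf w$ with $\mathbf 1^T\mathbf w=0$ and $0<\mathsf E\|\mathbf w\|^2<\infty$. A fully invested portfolio is represented by its deviation from $\mathbf 1/N$. We measure performance by

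$$S(\mathbf w)=\sqrt T\,\frac{\mathsf E[\boldsymbol\mu^T\mathbf w]}{\sqrt{\mathsf E[\mathbf w^T\boldsymbol\Sigma\mathbf w]}}=\frac{\mathsf E[\boldsymbol\theta^T\mathbf w]}{\sqrt{\mathsf E\|\mathbf w\|^2}}. \tag{4}$$

If $\|\mathbf w\|$ is constant, as it is for sorts, then $S/\sqrt T$ is the expected out-of-sample Sharpe ratio. Any rule can be normalized, so an upper bound on $S$ over all rules also bounds their expected Sharpe ratios.

Let $\mathbf q_k$ be the indicator vector of the $k$ largest sample means. Up to scale, the long-short sort and the active part of the long-only sort are

$$\mathbf w_k^{\rm LS}=\mathbf q_k+\mathbf q_{N-k}-\mathbf 1,\qquad \mathbf w_k^{\rm LO}=\mathbf q_k-\tfrac kN\mathbf 1. \tag{5}$$

These are the portfolios of [1, Lemmas 2 and 6]. Unless stated otherwise, $k=\lfloor pN\rfloor\ge1$ and $p=\Phi(-z)\le1/2$.

A rule is *symmetric* if relabeling the assets relabels its weights. The usual plug-in, shrinkage and robust methods are symmetric. Let $S^\star(\boldsymbol\theta)$ be the supremum of $S$ over symmetric rules, which may also observe the $g_t$. The supremum is taken separately for each market. The competitor thus knows all parameters except which mean belongs to which asset.

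Let $\boldsymbol\vartheta$ be a uniformly random rearrangement of $\boldsymbol\theta$, and let $\mathbf X=\boldsymbol\vartheta+\mathbf Z$ with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$ independent. A symmetric rule has the same $S$ under $\boldsymbol\theta$ and under $\boldsymbol\vartheta$. The competitor's data are equivalent to $\mathbf X$ together with variables independent of $(\boldsymbol\vartheta,\mathbf X)$. The Cauchy–Schwarz inequality therefore gives

$$S^\star(\boldsymbol\theta)^2=\mathsf E\big\|\mathsf E[\boldsymbol\vartheta\mid\mathbf X]\big\|^2, \tag{6}$$

the supremum being attained by the symmetric rule $\mathsf E[\boldsymbol\vartheta\mid\mathbf X]$. We call $S(\mathbf w)/S^\star(\boldsymbol\theta)$ the *efficiency* of $\mathbf w$.

## III. How Much Does the Quintile Portfolio Lose?

### A. Reduction to One Asset

Let $\xi$ be a uniformly chosen entry of $\boldsymbol\theta$, and let $Y=\xi+Z$ with $Z\sim\mathcal N(0,1)$ independent. Write $f$ for the density of $Y$, define $x_p$ by $\mathsf P(Y>x_p)=p$, and let $m(x)=\mathsf E[\xi\mid Y=x]$. Put

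$$V=\mathsf E\,m(Y)^2,\quad L(p)=\mathsf E[\xi\,\Phi(\xi-x_p)],\quad \Gamma(p)=L(p)+L(1-p). \tag{7}$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $D$ and $p$, locally uniformly in $p\in(0,1)$.

*Lemma 1:* Under Assumption 1, if $0<p<1$, $1\le k<N$ and $|k-pN|\le1$, then

$$NV\le S^\star(\boldsymbol\theta)^2\le NV+Cv^2, \tag{8}$$

$$\big|N^{-1}\mathsf E[\boldsymbol\theta^T\mathbf q_k]-L(p)\big|\le Cv/\sqrt N. \tag{9}$$

*Proof:* See Appendix A. ■

We have $0\le L\le v$ and $V\ge\mathrm{Cov}(\xi,Y)^2/\mathrm{Var}(Y)=v^2/(1+v)$. Hence, uniformly on $\Theta_N(D)$,

$$\frac{S(\mathbf w_k^{\rm LS})}{S^\star}=\frac{\Gamma(p)}{\sqrt{2pV}}+O(N^{-1/2}),\qquad \frac{S(\mathbf w_k^{\rm LO})}{S^\star}=\frac{L(p)}{\sqrt{p(1-p)V}}+O(N^{-1/2}). \tag{10}$$

In the next two lemmas, $\xi$ is any centered variable with variance $v>0$, supported in an interval of length $D$.

### B. What Can the Best Competitor Earn?

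*Lemma 2:* $V\le v^2e^{-3v/2}(e^{D^2}-1)/D^2$.

*Proof:* We twice use an interpolation argument going back to Bennett [16]. Suppose $\zeta_0$ takes two values $u_1<u_2$, and $\zeta\le u_2$ has the same mean and variance. If $h'''\ge0$, then

$$\mathsf Eh(\zeta)\le\mathsf Eh(\zeta_0). \tag{11}$$

Indeed, the quadratic that matches $h$ and $h'$ at $u_1$, and $h$ at $u_2$, lies above $h$ on $(-\infty,u_2]$.

Jensen's inequality gives $f(x)=\varphi(x)\mathsf Ee^{\xi x-\xi^2/2}\ge e^{-v/2}\varphi(x)$. With $\xi'$ an independent copy of $\xi$, it follows that

$$V=\int\frac{(\mathsf E[\xi\varphi(x-\xi)])^2}{f(x)}dx\le e^{v/2}\,\mathsf E[\xi\xi'e^{\xi\xi'}]=e^{v/2}\sum_{j\ge1}\frac{(\mathsf E\xi^{j+1})^2}{j!}. \tag{12}$$

Choose $0<a\le b$ with $a+b=1$ and $abD^2=v$. Let $\xi_0$ equal $bD$ with probability $a$, and $-aD$ with probability $b$. With $\delta_0=(b-a)D$, its moments satisfy $M_{j+2}=\delta_0M_{j+1}+vM_j$, so they are nonnegative. We claim that $|\mathsf E\xi^j|\le M_j$ for all $j$.

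Let $\xi\in[-\alpha,\beta]$ with $\alpha+\beta=D$. From $\mathsf E[(\xi+\alpha)(\beta-\xi)]\ge0$ we get $v\le\alpha\beta$. Thus $\delta:=|\beta-\alpha|\le\delta_0$ and $|\xi|\le bD$. For odd $j$, the claim follows by applying (11) to $\xi$ and to $-\xi$.

For even moments we use induction, starting from $M_2=v$. If $j\ge2$ is even, then $\mathsf E[\xi^j(\xi+\alpha)(\beta-\xi)]\ge0$ gives

$$\mathsf E\xi^{j+2}\le\delta M_{j+1}+\tfrac14(D^2-\delta^2)M_j .$$

The right side is nondecreasing in $\delta\in[0,\delta_0]$ because $M_{j+1}\ge\delta_0M_j$. At $\delta_0$ it equals $M_{j+2}$. This proves the claim.

We may therefore replace $\xi$ by $\xi_0$ in the last two expressions of (12). Direct evaluation gives

$$V\le\frac{v^2e^{-3v/2}}{D^2}\Big(e^{(1-a^2)D^2}+e^{(1-b^2)D^2}-2e^{abD^2}\Big).$$

The triples $(0,1-a^2,1-b^2)$ and $(ab,ab,1)$ have the same sum and the same sum of squares. Apply (11) to their uniform distributions with $h(u)=e^{D^2u}$. This bounds the bracket by $e^{D^2}-1$. ■

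### C. What Does the Sort Earn?

For $y\ge0$ define

$$H_y(u)=\Phi(y+u)-\Phi(y-u)=2\varphi(y)\int_0^u\cosh(yt)e^{-t^2/2}dt,$$

and put $\kappa=H_z(D)/D$.

*Lemma 3:* For $z\ge0$, we have $L(p)\ge v[\Phi(z+D)-\Phi(z)]/D$. For $0\le z\le1$, we have $\Gamma(p)\ge\kappa ve^{-3v/4}$.

*Proof:* Let $U=\xi-x_p+z$. The variable $\Phi(U-z)-\Phi(-z)$ has mean zero and the sign of $U$. So $U$ takes both signs, and $|U|\le D$. The first assertion follows from $\mathsf EU^2\ge v$ and

$$L(p)=\mathsf E\big[U(\Phi(U-z)-\Phi(-z))\big]\ge\mathsf E[U^2]\,\frac1D\int_0^D\varphi(z+t)\,dt .$$

For the second, put $y=(x_p-x_{1-p})/2$ and redefine $U=\xi-(x_p+x_{1-p})/2$. Let $Q_y(u)=\Phi(u-y)+\Phi(-u-y)$. The definition of the quantiles gives

$$\mathsf EH_y(U)=0,\qquad \mathsf EQ_y(U)=2p,\qquad \Gamma=\mathsf E[UH_y(U)]. \tag{13}$$

The first identity implies $|U|\le D$. The second implies $y\ge z$, since $Q_y\ge Q_y(0)=2\Phi(-y)$. Put $\tau=(y^2-z^2)/2$. We give one bound for small $\tau$ and another for large $\tau$.

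*First bound.* Since $z\le1$, the function $\cosh(zt)e^{-t^2/2}$ decreases on $t\ge0$. Hence $H_z(u)/u$ decreases on $u>0$, and $\kappa\le2\varphi(z)$. Also $H_y(u)\ge e^{-\tau}H_z(u)$ for $u\ge0$. Therefore

$$\Gamma\ge\kappa ve^{-\tau}. \tag{14}$$

*Second bound.* Let $\tau>0$. We show that $uH_y(u)$ is a convex function of $Q_y(u)$. Both functions are even, and for $u>0$,

$$\frac{(uH_y)'}{Q_y'}=u\coth(yu)+\frac1y\int_0^1e^{(u^2-t^2)/2}\,dr,$$

where $t\in[0,u]$ is defined by $\sinh(yt)=r\sinh(yu)$. For fixed $r$ we have $\partial t/\partial u=\tanh(yt)/\tanh(yu)\le1$. So both terms are nondecreasing in $u$, which proves convexity. The slope at $u=0$ is $2/y$.

Let $u_y\ge0$ solve $Q_y(u_y)=2p$. Jensen's inequality and the tangent at $u=0$ give

$$\Gamma\ge\ell(y):=u_yH_y(u_y)\ge4[\Phi(y)-\Phi(z)]/y. \tag{15}$$

The function $u_y$ increases with $y$, and hence so does $\ell(y)=2u_y[p-\Phi(-u_y-y)]$.

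Take $0<t\le\tau$ and $y_1=\sqrt{z^2+2t}$, so that $\Gamma\ge\ell(y_1)$. Since $\varphi$ decreases on $[z,y_1]$,

$$\varphi(z)(1-e^{-t})=\int_z^{y_1}x\varphi(x)\,dx\le\frac{y_1+z}2\,[\Phi(y_1)-\Phi(z)].$$

Together with $y_1(y_1+z)\le2z^2+3t$, this yields

$$\Gamma\ge\frac{4\kappa(1-e^{-t})}{2z^2+3t},\qquad0<t\le\tau. \tag{16}$$

If $\tau\le3v/4$, the lemma follows from (14). Otherwise take $t=\min(3v/4,1)$ in (16). For $t\le1$,

$$(e^t-1)/t\ge1+t/2+t^2/6\ge(2+3t)/3 .$$

Thus $\Gamma\ge\frac43\kappa te^{-t}$. This is at least $\kappa ve^{-3v/4}$, because $te^{-t}$ is maximal at $t=1$. ■

### D. The Exact Efficiency

The factors involving $v$ in Lemmas 2 and 3 cancel in $\Gamma/\sqrt V$. Recall $e_{\rm LS}$ from (2), and define

$$e_{\rm LO}(p,D)=\frac{\Phi(z+D)-\Phi(z)}{\sqrt{p(1-p)(e^{D^2}-1)}}.$$

***Theorem 4:*** In the market (3), let $D>0$ and $\Phi(-1)\le p\le1/2$. For every $\boldsymbol\theta\in\Theta_N(D)$,

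$$S(\mathbf w_k^{\rm LS})\ge\big(e_{\rm LS}(p,D)-C/\sqrt N\big)\,S^\star(\boldsymbol\theta).$$

The constant is exact:

$$\lim_{N\to\infty}\ \inf_{\boldsymbol\theta\in\Theta_N(D)}\frac{S(\mathbf w_k^{\rm LS})}{S^\star(\boldsymbol\theta)}=e_{\rm LS}(p,D).$$

Both statements hold for $\mathbf w_k^{\rm LO}$ and $e_{\rm LO}$, for every $0<p\le1/2$.

*Proof:* The lower bounds follow from (10) and Lemmas 2 and 3.

For sharpness, take $\boldsymbol\theta=D(\mathbf e_1-\mathbf 1/N)$. For any function $h$,

$$\mathsf E[\xi h(\xi)]=\frac vD\,\big[h(D-D/N)-h(-D/N)\big].$$

As $N\to\infty$, we have $f\to\varphi$, $x_p\to z$ and $x_{1-p}\to-z$. Hence $\Gamma(p)/v\to\kappa$. By Fatou's lemma,

$$\liminf\frac V{v^2}\ge\frac1{D^2}\int\frac{(\varphi(x-D)-\varphi(x))^2}{\varphi(x)}dx=\frac{e^{D^2}-1}{D^2}.$$

By (10), the limiting efficiency is at most $e_{\rm LS}(p,D)$. This upper bound holds for every $0<p\le1/2$. For the long-only sort use $-\boldsymbol\theta$, for which $L(p)/v\to[\Phi(z+D)-\Phi(z)]/D$. ■

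A market with a single exceptional asset is thus least favorable, whatever the value of $D$.

### E. Why Twenty Percent?

*Corollary 5:* Let $0<D\le0.9$. Among all $p\in(0,1/2]$, the asymptotic worst-case efficiency of the long-short sort is uniquely maximized at $p^\star(D)=\Phi(-z)$, where

$$\mathsf E\big[Z\ \big|\ |Z-z|<D\big]=\tfrac12\,\mathsf E[Z\mid Z>z]. \tag{17}$$

The cutoff $p^\star(D)$ is strictly decreasing. It tends to $27.0\%$ as $D\to0$, and it equals $20\%$ at a point $D\in(0.74,0.75)$.

*Proof:* Let $\psi(z,D)$ be the right side of (17) minus the left side. Differentiating (2) gives $\psi=\partial_z\log e_{\rm LS}$, and $\psi(0,D)>0$.

Each conditional mean in (17) has $z$-derivative equal to one minus the corresponding conditional variance. A unimodal law on an interval of length $2D$ has variance at most $4D^2/9$ [17]. Thus $\partial_z\psi\le-1/2+4D^2/9<0$.

For $z>0$, the left side of (17) equals $z$ minus the mean of $t\tanh(zt)$ under the weight $\cosh(zt)e^{-t^2/2}$ on $[0,D]$. So $\psi$ is strictly increasing in $D$. Since $\psi(1,0.9)\approx0.7626-0.7679<0$, the unique root lies in $(0,1)$ and increases with $D$. At this root $e_{\rm LS}$ is the exact worst-case efficiency, and at every other cutoff it is an upper bound.

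As $D\to0$, (17) becomes $2z\Phi(-z)=\varphi(z)$, whose root is $z\approx0.612$. At $p=0.2$ the right side of (17) is $0.6999$. The left side is $0.7020$ for $D=0.74$ and $0.6986$ for $D=0.75$. ■

Kelley's 27% rule [9] is therefore the weak-signal limit of a minimax rule that needs no assumption on the shape of the cross-section. In the $\ell_1$ model of [1], growing uncertainty pushes the long-short cutoff to 50%. Under sampling error, the minimax cutoff stops at 27%.

## IV. When Does the Quintile Portfolio Beat Markowitz's Portfolio?

Let $\mathbf w^{\rm MV}$ solve (1) with the sample mean, the sample covariance, a fixed $\lambda>0$, and $\mathcal W=\{\mathbf 1^T\mathbf w=0\}$. The comparison needs a stronger form of Lemma 3.

*Lemma 6:* For $p=1/5$ and $\xi$ as in Lemma 3, $\Gamma(p)\ge\kappa v/\sqrt{1+v}$.

*Proof:* See Appendix B. ■

***Theorem 7:*** In the market (3), let $p=1/5$, $D>0$, and $N/T\to c\in(0,1)$. Then

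$$\lim_{N\to\infty}\ \inf_{\boldsymbol\theta\in\Theta_N(D)}\frac{S(\mathbf w_k^{\rm LS})}{S(\mathbf w^{\rm MV})}=\sqrt{\frac{1-c^\star(D)}{1-c}},\qquad c^\star(D)=1-\frac{5H_z(D)^2}{2D^2}.$$

For large $N$, the quintile portfolio therefore beats $\mathbf w^{\rm MV}$ on all of $\Theta_N(D)$ if $c>c^\star(D)$. It fails to do so if $c<c^\star(D)$.

*Proof:* Put $d=N-1$ and $n=T-1$. In orthonormal coordinates on $\mathbf 1^\perp$, $\mathbf w^{\rm MV}$ is a constant multiple of $\mathbf W^{-1}\mathbf x$. Here $\mathbf x\sim\mathcal N(\boldsymbol\theta,\mathbf I_d)$, and $\mathbf W$ is an independent standard Wishart matrix with $n$ degrees of freedom. As in [3], we use

$$\mathsf E\mathbf W^{-1}=\frac{\mathbf I}{n-d-1},\qquad\mathsf E\mathbf W^{-2}=\frac{(n-1)\mathbf I}{(n-d)(n-d-1)(n-d-3)}.$$

These give, uniformly in $\boldsymbol\theta$,

$$S(\mathbf w^{\rm MV})=\big(\sqrt{1-c}+o(1)\big)\frac{\|\boldsymbol\theta\|^2}{\sqrt{N+\|\boldsymbol\theta\|^2}}. \tag{18}$$

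By (9), the ratio in the theorem is $\Gamma\sqrt{1+v}\big/\big(v\sqrt{0.4(1-c)}\big)+o(1)$. By Lemma 6, this is at least $\kappa/\sqrt{0.4(1-c)}+o(1)$. Equality holds in the limit for $\boldsymbol\theta=D(\mathbf e_1-\mathbf 1/N)$. ■

## V. Variations of the Classical Quintile Portfolio

### A. Unknown Risk Factors

Now let the returns be i.i.d. Gaussian with

$$\boldsymbol\mu=\sigma\boldsymbol\vartheta/\sqrt T,\qquad\boldsymbol\Sigma=\sigma^2(\mathbf I+\mathbf B\mathbf B^T), \tag{19}$$

where $\mathbf B$ is an arbitrary fixed $N\times K$ matrix. The factors may have any strength, but they carry no premium. The means are assigned to the assets at random. We define $S$ by the first ratio in (4), with the expectations including this assignment. Rules need no longer be symmetric or dollar neutral.

Let $\mathbf P$ project onto the top $K$ eigenvectors of the sample covariance $\hat{\boldsymbol\Sigma}$. Let $\tilde{\mathbf s}$ be the long-short sort of $(\mathbf I-\mathbf P)\hat{\boldsymbol\mu}$, where $\hat{\boldsymbol\mu}$ is the sample mean. The *hedged sort* is $\mathbf w^{\rm H}=(\mathbf I-\mathbf P)\tilde{\mathbf s}$. It is a form of residual momentum [18], and it uses only the data, $p$ and $K$.

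***Theorem 8:*** Fix $D>0$, $v_0>0$ and $0<p\le1/2$. In the market (19), let $N\to\infty$ with $N/T$ bounded, $K=o(N)$, $\boldsymbol\theta\in\Theta_N(D)$ and $v\ge v_0$. The following hold uniformly in $\mathbf B$ and $\boldsymbol\theta$.

1. Every rule, even one that knows $\boldsymbol\Sigma$ and $\boldsymbol\theta$, has $S\le S^\star(\boldsymbol\theta)$.
2. $S(\mathbf w^{\rm H})=(1+o(1))\sqrt N\,\Gamma(p)/\sqrt{2p}$. In particular, if $p\ge\Phi(-1)$, then $S(\mathbf w^{\rm H})\ge(e_{\rm LS}(p,D)-o(1))S^\star(\boldsymbol\theta)$.
3. If $p=1/5$ and $N/T\to c\in(c^\star(D),1)$, then $S(\mathbf w^{\rm H})>S(\hat{\boldsymbol\Sigma}^{-1}\hat{\boldsymbol\mu})$ for large $N$.

*Proof:* See Appendix C. ■

### B. Tuned Cutoff

For a fixed cutoff, (2) decays like $e^{-D^2/2}$. Varying the radius in [1] produces every cutoff, so we also ask for the efficiency of the whole family. In the market (3), let

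$$\mathcal E_N(D)=\inf_{\boldsymbol\theta\in\Theta_N(D)}\ \max_{1\le k\le N/2}\frac{S(\mathbf w_k^{\rm LS})}{S^\star(\boldsymbol\theta)}.$$

Here $k$ is chosen with the same knowledge that the competitor has.

***Theorem 9:*** As $D\to\infty$, both $\liminf_N\mathcal E_N(D)$ and $\limsup_N\mathcal E_N(D)$ equal $(1+o(1))/D$.

*Proof:* See Appendix D. ■

The exponential decay in (2) thus comes from fixing the cutoff. Equal weighting itself costs only a factor $D$. The loss arises when the signal is spread over many scales, a mechanism also found in quantization [19].

## VI. Numerical Values

Table I evaluates the formulas for $p=1/5$, where $z\approx0.84162$. The entries are large-$N$ worst cases, not simulation results.

**TABLE I.** Guarantees for the quintile portfolio

| $D$ | $\to0$ | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $e_{\rm LS}$ | 0.885 | 0.820 | 0.742 | 0.639 | 0.399 | 0.189 |
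| $e_{\rm LO}$ | 0.700 | 0.517 | 0.415 | 0.319 | 0.163 | 0.068 |
| $c^\star$ | 0.216 | 0.236 | 0.261 | 0.297 | 0.399 | 0.522 |

The experiments in [1, Sec. VI] have $N/T=100/252$, which exceeds $c^\star(D)$ for all $D\le1.4$. Note, however, that Theorem 7 concerns the dollar-neutral plug-in portfolio. Shrinkage or weight constraints may improve on that portfolio, and Theorem 4 limits how far any such improvement can go.

## VII. Conclusion

For large Gaussian markets with equal residual variances, we have found the exact worst-case efficiency of the quintile portfolio as a function of one signal-to-noise parameter. When the means span less than one standard error, the long-short quintile retains more than 63% of the best Sharpe ratio available to any symmetric rule. The same analysis identifies when 20% is the minimax cutoff and when the quintile portfolio uniformly beats the sample Markowitz portfolio. Long-short cutoffs below 15.9%, explicit finite-$N$ constants, non-Gaussian returns and transaction costs are left for future work.

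## Appendix

### A. Proof of Lemma 1

*Step 1: changing one mean.* Write $\varphi_j(x)=\varphi(x-\theta_j)$. Let $P_j$ be the law of the observations $\theta_i+Z_i$, $i\ne j$, listed in random order. We claim that $\chi^2(P_j\|P_l)\le C(\theta_j-\theta_l)^2/N$.

Put $\rho=2\Phi(-D)$ and $\nu(x)=\varphi(|x|+D)/\rho$. Then $\nu$ is a density, and $\varphi_i\ge\rho\nu$ for all $i$. Draw each of the $N-2$ observations common to $P_j$ and $P_l$ from $\nu$ with probability $\rho$, and otherwise from its residual density. Let $R\sim\mathrm{Bin}(N-2,\rho)$ count the draws from $\nu$.

Reveal the labels and values of the residual draws, and shuffle the other $R+1$ observations. Relative to $\nu^{\otimes(R+1)}$, these have density $(R+1)^{-1}\sum_i(\varphi_l/\nu)(x_i)$ under $P_j$. Under $P_l$ the density is the same with $\varphi_j$ in place of $\varphi_l$, and it is at least $\rho$. Data processing gives

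$$\chi^2(P_j\|P_l)\le\mathsf E\frac1{\rho(R+1)}\int\frac{(\varphi_l-\varphi_j)^2}\nu\le\frac{C(\theta_j-\theta_l)^2}N .$$

The last step uses $\mathsf E(R+1)^{-1}\le1/(\rho(N-1))$ and the mean value theorem. Hence, for every $G$,

$$|\mathsf E_{P_j}G-\mathsf E_{P_l}G|\le C|\theta_j-\theta_l|\,(\mathsf E_{P_l}G^2/N)^{1/2}. \tag{20}$$

*Step 2: the competitor.* Let $G(\mathbf X)=\mathsf E[\vartheta_1\mid\mathbf X]-m(X_1)$. Orthogonality gives

$$S^{\star2}=NV+N\mathsf EG^2,\qquad\mathsf EG^2=\mathsf E[(\vartheta_1-m(X_1))G].$$

Given $X_1=x$, the first asset has index $j$ with probability $\pi_j=\varphi_j(x)/(Nf(x))$. The other observations then have law $P_j$. Write $\gamma_j=\mathsf E_{P_j}G(x,\cdot)$ and $\omega(x)=\sum_j\pi_j(\theta_j-m(x))^2$. Using (20) and then Cauchy–Schwarz in $j$ and in $l$,

$$\begin{aligned}\mathsf E[(\vartheta_1-m)G\mid X_1=x]&=\sum_{j,l}\pi_j\pi_l(\theta_j-m)(\gamma_j-\gamma_l)\\&\le\frac C{\sqrt N}\sum_l\pi_l\Big(\omega\,[\omega+(\theta_l-m)^2]\,\mathsf E_{P_l}G^2\Big)^{1/2}\\&\le\frac{C\omega(x)}{\sqrt N}\,\mathsf E[G^2\mid X_1=x]^{1/2}.\end{aligned}$$

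Thus $\mathsf EG^2\le C\,\mathsf E\omega(Y)^2/N$. Finally,

$$\omega(x)\le v\max_j\varphi_j(x)/f(x)\le ve^{2D|x|+D^2/2}.$$

So $\mathsf E\omega(Y)^2\le Cv^2$, which proves (8).

*Step 3: the sort.* Let $A_i$ be the $k$th largest of $\theta_l+Z_l$, $l\ne i$, and let $h_i(t)=\mathsf E\Phi(t-A_i)$. Then $\mathsf E[\boldsymbol\theta^T\mathbf q_k]=\sum_i\theta_ih_i(\theta_i)$. By (20), $|h_i-h_l|\le C|\theta_i-\theta_l|/\sqrt N$. With $\bar h=N^{-1}\sum_lh_l$, it follows that

$$N^{-1}\mathsf E[\boldsymbol\theta^T\mathbf q_k]=\mathsf E[\xi\bar h(\xi)]+O(v/\sqrt N).$$

The number of $l\neq i$ with $\theta_l+Z_l>x$ has mean within 1 of $N\mathsf P(Y>x)$, and variance at most $N/4$. Also $f\ge1/C$ on $[x_p-1,x_p+1]$. Chebyshev's inequality gives $\mathsf P(|A_i-x_p|>t)\le C/(Nt^2)$ for $0<t\le1$. Hence $\mathsf E\min(1,|A_i-x_p|)\le C/\sqrt N$.

The function $\bar h(t)-\Phi(t-x_p)$ therefore has derivative bounded by $C/\sqrt N$. The covariance of $\xi$ with this function of $\xi$ is at most $Cv/\sqrt N$ in absolute value. This proves (9). ■

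### B. Proof of Lemma 6

We keep the notation of the proof of Lemma 3.

*Case $v\le1/3$.* Put $t=\frac12\log(1+v)$. If $\tau\le t$, use (14). Otherwise (16) suffices provided that $(1+e^t)(2z^2+3t)\le4$. The left side increases with $v$, and it is less than $3.99$ at $v=1/3$.

*Case $v>1/3$.* Put $d=2\sqrt v$, so that $1.15<d\le D$. Since $\kappa\le H_z(d)/d$, the required lower bound is at most

$$b(d)=\frac{d\,H_z(d)}{2\sqrt{4+d^2}},$$

which increases to $1/2$. Choose a row of Table II with $d_1\le d\le d_2$. Its last column is

$$\Lambda=\sqrt{1+d_1^2/4}\ \frac{\min\{2\varphi(y_0)d_1,\,H_{y_0}(d_1)\}}{H_z(d_1)}.$$

**TABLE II.** Evaluations of $\Phi$ and $\varphi$ used in Lemma 6

| $d_1$ | $d_2$ | $y_0$ | $u_0$ | $Q_{y_0}(u_0)$ | $u_0H_{y_0}(u_0)$ | $b(d_2)$ | $\Lambda$ |
|---|---|---|---|---|---|---|---|
| 1.15 | 1.45 | 1.05 | 0.68 | 0.3975 | 0.2134 | 0.2106 | 1.015 |
| 1.45 | 1.90 | 1.16 | 0.84 | 0.3972 | 0.2955 | 0.2934 | 1.016 |
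| 1.90 | 2.60 | 1.32 | 1.03 | 0.3953 | 0.3878 | 0.3806 | 1.027 |
| 2.60 | $\infty$ | 1.56 | 1.29 | 0.3958 | 0.5049 | 0.5000 | 1.049 |

Suppose $y\ge y_0$. Since $Q_{y_0}(u_0)<0.4$, we have $u_{y_0}>u_0$. By (15),

$$\Gamma\ge\ell(y_0)\ge u_0H_{y_0}(u_0)>b(d_2)\ge b(d).$$

Suppose $y<y_0$. Then $H_y\ge H_{y_0}$ on $[0,\infty)$. The function $\cosh(y_0t)e^{-t^2/2}$ first increases and then decreases, and hence so does its running average. Thus the infimum of $H_{y_0}(u)/u$ over $(0,D]$ occurs at an endpoint, and (13) gives

$$\Gamma\ge\kappa v\,\frac{\min\{2\varphi(y_0)D,\,H_{y_0}(D)\}}{H_z(D)}.$$

The fraction is nondecreasing in $D$, because $D/H_z(D)$ and $\cosh(y_0t)/\cosh(zt)$ are increasing. Replacing $D$ by $d_1$ gives $\Gamma\sqrt{1+v}\ge\Lambda\kappa v>\kappa v$. ■

### C. Proof of Theorem 8

Take $\sigma=1$. For part 1, reveal the factor realizations. The posterior mean of $\boldsymbol\vartheta$ is then $\mathsf E[\boldsymbol\vartheta\mid\mathbf X]$. Since $\mathbf w^T\boldsymbol\Sigma\mathbf w\ge\|\mathbf w\|^2$, Cauchy–Schwarz and (6) give the bound.

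For part 2, write $\sqrt T\hat{\boldsymbol\mu}=\mathbf X+\mathbf B\mathbf g$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_K)$. With $n=T-1$, we have $\hat{\boldsymbol\Sigma}\propto\mathbf R\mathbf R^T$, where $\mathbf R=\mathbf B\mathbf F+\mathbf E$. Here $\mathbf F$ and $\mathbf E$ are independent standard Gaussian matrices with $n$ columns, independent of $(\boldsymbol\vartheta,\mathbf X,\mathbf g)$.

*Residual factor risk.* The $(K+1)$th singular value of $\mathbf R$ is at most $\|\mathbf E\|$, in operator norm. So $\|(\mathbf I-\mathbf P)\mathbf B\mathbf F\|\le2\|\mathbf E\|$, and

$$\beta:=\|(\mathbf I-\mathbf P)\mathbf B\|^2\le4\|\mathbf E\|^2\|\mathbf F^\dagger\|^2 .$$

We use two standard bounds [20, Sec. 10], valid for $t\ge1$ and $n\ge K+4$:

$$\mathsf P(\|\mathbf E\|>\sqrt N+\sqrt n+t)\le e^{-t^2/2},\qquad\mathsf P\Big(\|\mathbf F^\dagger\|>\frac{e\sqrt n\,t}{n-K+1}\Big)\le t^{-(n-K+1)}.$$

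They give $\mathsf E\beta^2=O(1)$.

*Stability of the sort.* Let $\mathbf s$ be the long-short sort of $\mathbf X$. The vector $\tilde{\mathbf s}$ sorts $\mathbf X+\boldsymbol\eta$, where $\boldsymbol\eta=-\mathbf P\mathbf X+(\mathbf I-\mathbf P)\mathbf B\mathbf g$. Every exchangeable zero-sum vector $\mathbf u$ satisfies

$$\mathsf E\mathbf u\mathbf u^T\preceq\frac{\mathsf E\|\mathbf u\|^2}{N-1}\,\mathbf I. \tag{21}$$

Applying this to $\boldsymbol\vartheta$ gives $\mathsf E[\|\boldsymbol\eta\|^2\mid\mathbf R]\le CK(1+\beta)$.

For any vector $\mathbf x$, the top-$k$ set differs from $\{i:x_i>x_p\}$ in $|\#\{i:x_i>x_p\}-k|$ elements. So for any $\delta>0$, the top-$k$ sets of $\mathbf X$ and $\mathbf X+\boldsymbol\eta$ differ in at most

$$2\,\big|\#\{i:X_i>x_p\}-k\big|+2\,\#\{i:|X_i-x_p|\le\delta\}+2\|\boldsymbol\eta\|^2/\delta^2$$

elements. The first two terms have means $O(\sqrt N)$ and $O(N\delta)$. The same argument applies to the bottom sets. Taking $\delta=((K+1)/N)^{1/3}\to0$ gives

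$$\mathsf E[\|\tilde{\mathbf s}-\mathbf s\|^2\mid\mathbf R]\le CN\delta(1+\beta). \tag{22}$$

*Risk and return.* The vector $\mathbf s$ is exchangeable, sums to zero, and is independent of $\mathbf R$. By (21) and (22), $\mathsf E\|\mathbf P\tilde{\mathbf s}\|^2=o(N)$ and

$$\mathsf E\|\mathbf B^T\mathbf w^{\rm H}\|^2\le4K\,\mathsf E\beta+CN\delta\,\mathsf E[\beta(1+\beta)]=o(N).$$

Thus $\mathsf E\|\mathbf w^{\rm H}-\mathbf s\|^2=o(N)$, and the expected variance of $\mathbf w^{\rm H}$ is $2pN+o(N)$. By (9), $\mathsf E[\boldsymbol\vartheta^T\mathbf w^{\rm H}]=N\Gamma(p)+o(N)$. Lemma 3 and $v\ge v_0$ bound $\Gamma(p)\ge L(p)$ away from zero. This proves the formula in part 2, and the inequality follows from (8) and Lemmas 2 and 3.

For part 3, whiten the returns and repeat the derivation of (18) in dimension $N$. This replaces $\|\boldsymbol\theta\|^2$ by $\mathsf E[\boldsymbol\vartheta^T\boldsymbol\Sigma^{-1}\boldsymbol\vartheta]$. The matrix $\mathbf I-\boldsymbol\Sigma^{-1}$ is positive semidefinite with trace at most $K$, so by (21) this expectation is $(1+o(1))\|\boldsymbol\theta\|^2$. Part 2 and Lemma 6 complete the proof. ■

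### D. Proof of Theorem 9

Here $o(1)$ refers to $D\to\infty$.

*Lower bound.* We first show that the far tails contribute little to $V$. Let $r=mf$ and $A(t)=\mathsf E[\xi1_{\{\xi>t\}}]$. The function $A$ is nonnegative and vanishes outside $[-D,D]$, and

$$r(x)=\int A(t)\,(x-t)\,\varphi(x-t)\,dt .$$

For $x\ge D+1$, this gives $r>0$ and $(\log r)'\le1+D-x$. For such $x$ we also have $(\log f)'=m-x\ge-x$. Hence $(\log(m^2f))'\le-1$ for $x\ge2D+3$. The left tail is treated in the same way. With $\bar x=2D+3+\log D$, we obtain

$$\mathsf E[m(Y)^2;\,|Y|>\bar x]\le V/D .$$

Put $\delta=\Phi(-\bar x)$, so that $\log(1/\delta)=(2+o(1))D^2$. By Jensen's inequality, each of the events $\{\pm Y>\bar x\}$ has probability at least $\delta$.

Let $g(u)=m(x_u)$. This function decreases, has mean zero on $(0,1)$, and satisfies $\int_\delta^{1-\delta}g^2\ge(1-1/D)V$. Cauchy–Schwarz on the two tails gives $(\int_\delta^{1-\delta}g)^2\le2\delta V$. Put $\Delta(u)=g(u)-g(1-u)$, so that $\Gamma(p)=\int_0^p\Delta$. Centering $g$ at $g(1/2)$ gives

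$$\Big(1-\frac1D-\frac{2\delta}{1-2\delta}\Big)V\le\int_\delta^{1-\delta}\big(g-g(\tfrac12)\big)^2\le\int_\delta^{1/2}\Delta^2 .$$

Let $M=\max_{\delta\le p\le1/2}\Gamma(p)/\sqrt{2p}$. Let $\tilde\Delta$ equal $\Gamma(\delta)/\delta$ on $(0,\delta)$ and $\Delta$ on $[\delta,1/2]$. Let $h$ equal $M\sqrt{2/\delta}$ on $(0,\delta)$ and $M/\sqrt{2u}$ on $[\delta,1/2]$. Then $\int_0^u\tilde\Delta\le\int_0^uh$ for all $u\le1/2$. Since $\tilde\Delta$ is nonnegative and nonincreasing, $\int\tilde\Delta^2\le\int\tilde\Delta h$. By Cauchy–Schwarz,

$$\int\tilde\Delta^2\le\int h^2=M^2\Big(2+\frac12\log\frac1{2\delta}\Big)=(1+o(1))M^2D^2 .$$

So $M/\sqrt V\ge(1-o(1))/D$, uniformly in the law of $\xi$. For fixed $D$, (10) is uniform in $p\in[\delta,1/2]$. This proves the lower bound.

*Upper bound.* Let $\zeta$ have density $\epsilon t^{-1/2}e^{-t^2/2}$ on $[\sqrt D,D]$, with its remaining mass at zero. Take $\xi=\zeta-\mathsf E\zeta$. By Fatou's lemma,

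$$\liminf_{\epsilon\to0}\frac V{\epsilon^2}\ge\iint_{[\sqrt D,D]^2}\sqrt{st}\,e^{-(s^2+t^2)/2}(e^{st}-1)\,ds\,dt=\Big(\sqrt{\pi/2}+o(1)\Big)D^2 .$$

Since $\zeta\ge0$, the upper $p$-quantile of $\zeta+Z$ is at least $z$. Computing $\Gamma$ with $\zeta$ and dropping the short leg, we get

$$\Gamma(p)\le\epsilon J(z),\qquad J(z)=\int_{\sqrt D}^D\sqrt t\,e^{-t^2/2}\,\Phi(t-z)\,dt .$$

The same integral over $(0,\infty)$ is asymptotic to $z^{-1/2}e^{-z^2/4}$ as $z\to\infty$. Indeed, the range $t>0.9z$ contributes $O(e^{-0.4z^2})$. On the remaining range, use $\Phi(t-z)\sim\varphi(z-t)/(z-t)$ and

$$e^{-t^2/2}\varphi(z-t)=(2\pi)^{-1/2}e^{-z^2/4}e^{-(t-z/2)^2}.$$

For bounded $z$, $J(z)\to0$ uniformly as $D\to\infty$. Hence

$$\sup_{z\ge0}\frac{J(z)^2}{2\Phi(-z)}\le\sqrt{\pi/2}+o(1).$$

For a sufficiently small $\epsilon=\epsilon(D)$, it follows that $\sup_p\Gamma(p)/\sqrt{2pV}\le(1+o(1))/D$.

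Finally, fix $D$ and $\epsilon$, and choose $\boldsymbol\theta\in\Theta_N(D)$ whose empirical laws converge to the law of $\xi$. The corresponding functions $\Gamma$ converge pointwise, and also uniformly because they are $D$-Lipschitz. The quantity $V$ is lower semicontinuous by Fatou's lemma. So (10) transfers the bound to all $k\ge p_0N$, for any fixed $p_0>0$. For $k<p_0N$ we have $S(\mathbf w_k^{\rm LS})\le D\sqrt{p_0N/2}$, while $S^\star\ge\sqrt{NV}$. Letting $p_0\to0$ completes the proof. ■
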